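\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\rho_{\mathrm e}}
\newcommand{\ro}{\rho_{\mathrm o}}

\title{The largest grain behind a micrograph:\\ shape-free extrapolation to the bulk with a sharp tail-index criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest grain in a component is predicted from plane sections, usually by assuming that the grains are spheres. We determine when this prediction is safe for convex grains whose shapes are unknown, mixed and dependent on size. The answer depends on the extreme value index $\gamma$ of the observed profile areas. For $\gamma\le0$, spheres are asymptotically the worst case among all centrally symmetric or nearly symmetric grains, and a margin of $2.5\,\%$ on the predicted diameter covers all convex grains. For $0<\gamma<1/4$, the spherical prediction can understate the risk, by at most a finite factor that we characterise exactly. For $\gamma\ge1/4$, no finite factor suffices. Bounds of this kind cannot be replaced by estimates, because the profile distribution does not determine the largest grain even for nearly spherical ellipsoids. The proofs rest on two geometric results without symmetry assumptions: every convex body in $\mathbb R^3$ has a section with at least $95\,\%$ of the area of the equatorial disc of a ball of equal volume, and the ball is a strict local minimiser of this ratio.
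\end{abstract}

\noindent\textbf{Keywords:} Extreme value theory, Non-parametric statistics, Stereology, Wicksell's problem, Convex geometry

\bigskip

A fatigue crack can start at a large grain anywhere in a component, but a laboratory sees only a polished plane. Predicting that grain takes two extrapolations: from a small inspected area to a large one, and from plane profiles to solid grains. Sandbichler and Hell~\cite{SH} recently proposed a non-parametric estimator for the first, and sought a criterion in terms of the extreme value index for when its predictions can be trusted. Their motivation is the largest grain in the bulk, while their predictions concern the largest profile in a given area. The second extrapolation remains, and removing the distributional assumption does not remove the assumption on shape that it usually requires.

That assumption goes back to Wicksell~\cite{W}, who recovered the size distribution of spheres from their sections. Drees and Reiss~\cite{DR} found how extreme value limits pass through Wicksell's transform, and the resulting predictions were developed for metals in~\cite{TS,AC}. Extensions treat spheroids~\cite{H,P} and a parametric ellipsoid model~\cite{BCS}. For convex particles sharing one known shape, the size distribution is identifiable and can be estimated non-parametrically~\cite{JJV}. For a mixture of prolate and oblate spheroids, the joint distribution of size and shape is already indeterminate~\cite{CO}. The grains of a real material have many shapes, and the largest need not resemble the rest.

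Here we ask what the spherical prediction guarantees when the shape model is dropped. We prove that the answer changes at exactly two values of the extreme value index of the profile areas, $\gamma=0$ and $\gamma=1/4$. The grains may be arbitrarily dependent on one another, as the cells of a tessellation are.

The closest geometric result is Gardner's theorem that an origin-symmetric convex body in $\mathbb R^3$ has a section at least as large as the equatorial disc of the ball of equal volume~\cite{G,Gbook}. It follows from his solution of the three-dimensional Busemann--Petty problem through Lutwak's method of intersection bodies~\cite{L}. We need more in two respects. Grains are not symmetric, and a tail probability depends on how many planes give a large section, not only on the existence of one.

\section*{Results}

\subsection*{Sections do not determine the largest grain}

There are two isotropic populations of ellipsoids, all as close to the unit ball as we please, whose profiles have the same frequency and the same joint distribution of size, shape and orientation, but whose largest volumes differ (Theorem~\ref{thm:ident}). The profile distribution, however well estimated, can therefore only bound the largest grain. For safety the relevant bound is the upper one.

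\subsection*{Every convex grain has a section of nearly full size}

Let $R$ be the radius of the ball with the same volume as a convex grain, and let $\pi M$ be the area of its largest plane section. A ball has $M=R^2$. For every convex grain we prove (Theorem~\ref{thm:slice})
\begin{equation}\label{eq:slice}
 R^2\le1.05\,M .
\end{equation}
Thus, if the profiles of an isotropic material never exceed the equivalent circular diameter $d$, its grains never exceed the equivalent spherical diameter $1.025\,d$.

Near the ball a sharp statement holds, again without symmetry. Every small convex deformation of fixed volume increases $M$, and the planes giving nearly maximal sections are, in an integrated sense, asymptotically at least as plentiful as for the ball (Theorem~\ref{thm:local}).

\subsection*{The extreme value index and the limits of extrapolation}

Let $S(x)$ be the mean number per unit area of profiles with area above $\pi x$, and let $N(x)$ be the mean number per unit volume of grains with $R^2>x$. The first is observable and the second is the risk. Suppose that both lie in max-domains of attraction, and let $\gamma$ be the index of $S$. For spheres, $N$ is asymptotic to
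\[
 N^\circ(x)=S(x)/\ell(x),
\]
where the length $\ell(x)$ is computed from the tail of $S$ (Methods). For convex grains of unknown shape, our main result (Theorem~\ref{thm:main}) gives the worst possible value of $\limsup N/N^\circ$ in the tail:
\begin{equation}\label{eq:criterion}
 \begin{cases}
 1, & \gamma\le0,\quad\text{symmetric or nearly symmetric grains},\\
 \Theta_\gamma\in(1,\infty), & 0<\gamma<1/4,\quad\text{all convex grains},\\
 \infty, & 1/4\le\gamma<1,\quad\text{already for spheroids}.
 \end{cases}
\end{equation}
In the middle regime the value $1$ is exceeded even by symmetric, nearly spherical grains. For $\gamma\le0$ and \emph{all} convex grains,
\begin{equation}\label{eq:margin}
 N(1.025^2x)=o\bigl(N^\circ(x)\bigr).
\end{equation}

The two thresholds have different causes. A light tail is governed by nearly maximal sections, of which the ball has the fewest. A power tail also weighs smaller sections, and fine ripples on a sphere hide a little volume from those. At $\gamma=1/4$, thin plates begin to hide an unlimited amount, because the planes that show their full area have measure only of order $R^9/M^4$. The same exponent $4$ appears in the Furstenberg--Tzkoni formula for sections of ellipsoids~\cite{FT}.

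\subsection*{From micrograph area to component volume}

These bounds give a design rule (Corollary~\ref{cor:design}). For a component of volume $W$, extrapolate the profiles to the area $W/\ell$. When $\gamma=0$, the length $\ell$ is the square root of the mean excess profile area. It plays the role of the virtual thickness used in inclusion rating~\cite{Mu}. If $\gamma\le0$, the predicted diameter asymptotically keeps its nominal exceedance probability for nearly symmetric grains. Increased by $2.5\,\%$, it is exceeded with vanishing probability for any convex grains.

As an illustration, the generalised extreme value fit to the molybdenum profiles in~\cite{SH} has a negative index and an endpoint near $58\,\mu\mathrm m$. If that endpoint is correct and the grains are convex and isotropically oriented, then~\eqref{eq:slice} bounds every grain in the bulk by about $59.5\,\mu\mathrm m$, whatever the size of the component.

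\section*{Discussion}

For light or bounded tails, including log-normal ones, ignorance of the shape of convex grains costs asymptotically at most $2.5\,\%$ in diameter. The index that decides whether this regime applies is a property of the micrographs. Our results concern the passage from plane to bulk and can be combined with any consistent extrapolation of the profiles. They neither use the bandwidth criterion of~\cite{SH} nor assert that the estimator proposed there is consistent.

Three limitations remain. First, we have not proved~\eqref{eq:slice} with the constant $1$ for all convex bodies. If every convex body other than a ball has $M>R^2$, then Theorem~\ref{thm:main} gives the first line of~\eqref{eq:criterion} for all convex grains, with no further argument. Second, convexity cannot be dropped: a thin spherical shell can have arbitrarily large volume and bounded section areas. Third, the exact constants in~\eqref{eq:criterion} use the assumption that $N$ lies in some domain of attraction. The bound~\eqref{eq:margin}, the integrated bound~\eqref{eq:integrated} below, and the boundedness of $N/N^\circ$ for $0<\gamma<1/4$ need no assumption on $N$.

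\section*{Methods}

\subsection*{Grains and their profiles}

A grain is a compact convex set $K\subset\mathbb R^3$ with interior points. We write $\av{\cdot}$ for the mean over the unit sphere and $\|\cdot\|_p$ for the corresponding norms. The letters $c,C$ denote positive constants that may change between occurrences. Define $R=R(K)$ by $\operatorname{vol}K=\frac43\pi R^3$, and put
\begin{gather*}
 A(u,t)=\pi^{-1}\operatorname{area}\bigl(K\cap\{z:z\cdot u=t\}\bigr),\qquad M=M(K)=\max_{u,t}A(u,t),\\
 H_K(a)=\Bigl\langle\int\one_{\{A(\cdot,t)>a\}}\dd t\Bigr\rangle,\qquad
 J_K(a)=\int_a^\infty H_K=\Bigl\langle\int(A(\cdot,t)-a)_+\dd t\Bigr\rangle .
\end{gather*}
Then $J_K(0)=\frac43R^3$, and $H_K(a)>0$ exactly when $a<M$. These quantities are monotone under inclusion and homogeneous under dilation. If $K_n\to K$ in the Hausdorff metric, then $K_n$ lies between two dilates of $K$ with ratios tending to $1$. Hence $R$ and $M$ are continuous, and
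\begin{equation}\label{eq:lsc}
 \liminf H_{K_n}(a_n)>0,\quad\liminf J_{K_n}(a_n)>0\qquad\text{if }\limsup a_n<M(K).
\end{equation}
A centred ellipsoid with support function $h$ has
\begin{equation}\label{eq:ell}
 A(u,t)=\frac{R^3}{h(u)}\Bigl(1-\frac{t^2}{h(u)^2}\Bigr)_+ .
\end{equation}
A grain is \emph{$\varepsilon$-symmetric} if $-K\subset(1+\varepsilon)K$ when its centroid is at the origin.

A \emph{population} is a finite, non-zero, rotation-invariant measure $\mu$ on grains with centroid $0$, such that $\int R^3\dd\mu<\infty$. It gives the mean number per unit volume of grains of each kind in a stationary particle process. By Campbell's theorem, the two tails are
\[
 N(x)=\mu\{R^2>x\},\qquad S(x)=\int H_K(x)\,\mu(\mathrm dK).
\]
The right endpoint of $S$ is $x^*=\operatorname{ess\,sup}M$. Limits in $x$ are taken as $x\uparrow x^*$.

\subsection*{Tail assumptions and the spherical prediction}

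The tail $S$ lies in the max-domain of attraction with index $\gamma$ if, for some positive scale function $\beta$,
\begin{equation}\label{eq:doa}
 S(x+\beta(x)y)/S(x)\to(1+\gamma y)^{-1/\gamma}\qquad(1+\gamma y>0).
\end{equation}
Such powers are read as exponentials when $\gamma=0$. We use the following standard consequences~\cite[Sections 1.1--1.2]{dHF}.
\begin{itemize}
\item If $x^*=\infty$, then $\gamma\ge0$ and $\beta(x)/x\to\gamma$. For $\gamma>0$ the tail varies regularly with index $-1/\gamma$, and for $\gamma=0$ we have $S(2x)/S(x)\to0$.
\item If $x^*<\infty$, then $\gamma\le0$ and $\beta(x)/(x^*-x)\to-\gamma$.
\item $\beta(x+\beta(x)y)/\beta(x)\to1+\gamma y$, and $\int_x^\infty S\sim\beta(x)S(x)/(1-\gamma)$ for $\gamma<1$.
\end{itemize}
A population is \emph{regular} if $S$ satisfies~\eqref{eq:doa} with $\gamma\in(-2,1)$, and $N$ satisfies the analogous condition at its own endpoint with some index $\gamma'$ and scale $\beta'$. No relation between the two is assumed. The upper limit on $\gamma$ reflects finite mean volume, and $-2$ is the index produced by equal spheres. Define
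\[
 g(y)=(1+\gamma y)_+^{-1/\gamma-1/2},\qquad
 \ell(x)=\sqrt{\beta(x)}\int_0^\infty g(y)\,y^{-1/2}\dd y,\qquad N^\circ=S/\ell .
\]
Then $N^\circ(x+\beta(x)y)/N^\circ(x)\to g(y)$. For spheres, Wicksell's equation reads $S(x)=\int_0^\infty N(x+y)y^{-1/2}\dd y$, and regular populations have $N\sim N^\circ$~\cite{DR}. This fact explains the definition and shows that the value $1$ in~\eqref{eq:criterion} is attained. It is not otherwise used.

\subsection*{Sections in spherical harmonics}

Let $\mathcal F_\tau\phi(u)$ be the mean of $\phi$ over the circle $\{v\in S^2:v\cdot u=\tau\}$, and let $\mathcal T=\partial_\tau\mathcal F_\tau|_{\tau=0}$. By the Funk--Hecke formula, these operators multiply harmonics of degree $l$ by $P_l(\tau)$ and $P_l'(0)$, where $P_l$ is the Legendre polynomial. For even $l\ge2$ we have $P_l(0)^2\ge c/l$. For odd $l\ge3$ we have $P_l'(0)^2\ge\max(9/4,cl)$. If the origin is interior to $K$ and $\rho$ is the radial function, polar coordinates in the cutting plane give
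\begin{equation}\label{eq:polar}
 A(\cdot,t)=\int_{|t|}^\infty2r\,\mathcal F_{t/r}\one_{\{\rho\ge r\}}\dd r .
\end{equation}

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\textbf{Supplementary Information}}\end{center}

\section{Non-identifiability of the Largest Grain}

\begin{theorem}\label{thm:ident}
For every $\varepsilon>0$ there are two populations of ellipsoids, with all semi-axes in $(1-\varepsilon,1+\varepsilon)$, that have different values of $\operatorname{ess\,sup}R$ but the same mean number per unit area of profiles in every translation-invariant Borel set of ellipses.
\end{theorem}

\begin{proof}
Represent an ellipsoid as $\{z:z^{\mathsf T}Xz\le1\}$, and let $X'$ be the upper left $2\times2$ block of $X$. By isotropy it suffices to cut horizontally. The half-height is $h=(\det X'/\det X)^{1/2}$, and the section at height $\tau h$ is a translate of $\{y:y^{\mathsf T}X'y\le1-\tau^2\}$. The mean number of profiles in a given set therefore has the form
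\[
 \int G(X')(\det X)^{-1/2}\mu(\mathrm dX)
\]
with $G$ locally bounded.

Let $D=\det\bigl(\frac12(1+\delta_{ij})\,\partial/\partial X_{ij}\bigr)$ be Cayley's operator on symmetric matrices. It commutes with conjugation by rotations. Each of its terms contains a derivative in an entry of the third row, on which $G$ does not depend. Thus $\int G\,D\phi\dd X=0$ for smooth $\phi$ with compact support in the positive definite matrices. Consequently the measures
\[
 \mu_\pm(\mathrm dX)=(\det X)^{1/2}(D\phi)_\pm\dd X
\]
produce the same profiles.

Take $\phi=e^{-1/\psi}\one_{\{\psi>0\}}$, where $\psi=\eta^2-\operatorname{tr}[(X-I)^2]$ and $\eta$ is small. Both measures are then rotation invariant, and
\[
 D\phi=\phi\,\psi^{-6}\bigl(8\det(I-X)+O(\psi)\bigr)\qquad\text{on }\{\psi>0\}.
\]
The largest ellipsoids in $\{\psi\ge0\}$ minimise $\det X$. They lie on the boundary, and Lagrange's condition makes $I-X$ a positive multiple of $X^{-1}$ there. Hence $D\phi>0$ at all points of $\{\psi>0\}$ near them. They belong to the support of $\mu_+$ but not to the compact support of $\mu_-$. Finally, $\mu_-\ne0$ because $\int D\phi\dd X=0$.
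\end{proof}

\section{A Slicing Inequality without Symmetry}

\subsection{A formula for the volume}

For a bounded, compactly supported function $A(t)$ that is smooth near $0$, put $A_0=A(0)$, $p=A'(0)/2$ and
\[
 w=\frac14\int_0^\infty\frac{2A(0)-A(t)-A(-t)}{t^2}\dd t,\qquad
 q=\frac14\int_0^\infty\frac{A(t)-A(-t)}{t}\dd t .
\]
Applied to $A(u,\cdot)$, these become functions on the sphere. The formula for $w$ in the next proof is the classical inversion behind Gardner's theorem~\cite{G,GKS}. Odd counterparts of that inversion appear in~\cite{RY}.

\begin{lemma}\label{lem:id}
Let $K$ have smooth boundary and contain $0$ in its interior. Let $\re$ and $\ro$ be the even and odd parts of $\rho$. Then
\[
 \av w=\av{\re},\qquad\av{pq}=\av{\re\ro^2},\qquad\av{A_0w+2pq}=R^3 .
\]
\end{lemma}

\begin{proof}
Extend $P_l$ by zero outside $[-1,1]$. For a harmonic $Y$ of degree $l$, formula~\eqref{eq:polar} gives
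\[
 \av{A(\cdot,t)Y}=\Bigl\langle Y\int_0^\rho2rP_l(t/r)\dd r\Bigr\rangle .
\]
The Legendre function $Q_l(x)=\frac12\,\mathrm{p.v.}\!\int P_l(\tau)(x-\tau)^{-1}\dd\tau$ satisfies
\[
 Q_l(0)=-\frac12\int_0^\infty\frac{P_l(\tau)-P_l(-\tau)}\tau\dd\tau,\qquad
 Q_l'(0)=\frac12\int_0^\infty\frac{2P_l(0)-P_l(\tau)-P_l(-\tau)}{\tau^2}\dd\tau .
\]
Since $A$ is smooth near $t=0$, we may exchange the integrals and substitute $t=r\tau$. With a subscript $l$ denoting the component of degree $l$, we obtain
\[
 (A_0)_l=P_l(0)(\rho^2)_l,\quad p_l=P_l'(0)\rho_l,\quad w_l=Q_l'(0)\rho_l,\quad q_l=-\tfrac12Q_l(0)(\rho^2)_l .
\]
The Wronskian $P_lQ_l'-P_l'Q_l=(1-x^2)^{-1}$ equals $1$ at $0$. There its first term vanishes for odd $l$ and its second for even $l$. The case $l=0$ gives $\av w=\av\rho=\av\re$. Parseval's identity gives $\av{A_0w}=\av{\rho^2\re}$ and $2\av{pq}=\av{\rho^2\ro}=2\av{\re\ro^2}$. Their sum is $\av{\rho^3}=R^3$.
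\end{proof}

\subsection{A one-dimensional inequality}

The term $pq$ is the obstruction caused by asymmetry. It can be absorbed at small cost, because a section function that is steep at $0$ must either rise well above $A_0$ or bend sharply, and a sharp bend makes $w$ large.

\begin{lemma}\label{lem:1d}
Let $0\le A\le M$ be smooth near $0$ with $A_0>0$. Suppose that its support is a compact interval on which $\sqrt A$ is concave, and that $\int tA(t)\dd t=0$. Then $w>0$ and, with $\kappa=0.047$,
\[
 (1-2\kappa)\,pq\le\bigl(M-(1-\kappa)A_0\bigr)\,w .
\]
\end{lemma}

\begin{proof}
If $p=0$, then $A_0=\max A$ and both claims are clear. Otherwise reflect and rescale so that $A_0=p=1$. It suffices to treat $M=\max A=(1+\sigma)^2$, where $\sigma>0$. Concavity gives $A(t)\le(1+t)_+^2$, so
\[
 \int_0^\infty tA(t)\dd t=\int_0^\infty tA(-t)\dd t=\frac{L^2}{12}\qquad\text{for some }0<L\le1 .
\]
The maximum is attained at or beyond $\sigma$, so $A\ge1$ on $[0,\sigma]$. Hence $\sigma\le b:=6^{-1/2}$. We compare $A$ with
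\[
 \bar A(t)=\min\{(1+t)_+,\,1+\sigma\}^2\,\one_{\{t\le b\}},
\]
whose functionals we denote by $\bar w$ and $\bar q$. Its first moments satisfy $\int_0^\infty t\bar A(t)\dd t\ge b^2/2=1/12=\int_0^\infty t\bar A(-t)\dd t$. Put $y=\log(1/\sigma)>0$ and $d=M-1=2\sigma+\sigma^2$.

\emph{Lower bound for $w$.} Both $\bar A-A$ and $t^{-2}-t/b^3$ are non-negative for $t<b$ and non-positive for $t>b$. Therefore
\[
 4(w-\bar w)=\int(\bar A-A)\Bigl(\frac1{t^2}-\frac t{b^3}\Bigr)\dd t+\frac1{b^3}\int t\bar A\dd t\ge0 .
\]
Direct integration gives
\begin{equation}\label{eq:w}
 4w\ge4\bar w=2y-2-2\sigma+\sqrt6\,(1+\sigma)^2\ge2y+0.449 .
\end{equation}

\emph{Upper bound for $q$.} The function $B(t)=A(Lt)$ has the same $q$, and has first moment $1/12$ on each half-line. Since $B\le\bar A$ on $[0,b]$,
\[
 \int_0^\infty\frac{B-\bar A}t\dd t=\int_0^\infty(B-\bar A)\Bigl(\frac1t-\frac t{b^2}\Bigr)\dd t+\frac1{b^2}\int_0^\infty t(B-\bar A)\dd t\le0 .
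\]
For $t>0$ let $E(t)=B(-t)-(1-t)_+^2$. Then $\int_0^\infty tE\dd t=0$. By concavity of $\sqrt B$ and $B(0)=1$, there is $t_0>0$ with $E\ge0$ before $t_0$ and $E\le0$ after it. Thus $\int_0^\infty E/t\dd t=\int_0^\infty E\,(1/t-t/t_0^2)\dd t\ge0$. Together these comparisons give
\begin{equation}\label{eq:q}
 4q\le4\bar q=\tfrac32+\log b+2\sigma+\tfrac12\sigma^2+d\log(b/\sigma)\le0.6042+d\,(y+0.1042).
\end{equation}

\emph{Conclusion.} We must show that $0.906\,q\le(d+0.047)\,w$. By~\eqref{eq:w}, \eqref{eq:q} and $d\ge2e^{-y}$, it suffices that
\[
 \Psi(y):=0.094\,y+e^{-y}(2.188\,y+0.709)\ge0.527\qquad(y\ge0).
\]
On $[0,2]$ the second term is log-concave and exceeds $0.68$ at both ends. On $[2,\infty)$ the function $\Psi$ is convex, with $\Psi(4.5)>0.54$ and $0<\Psi'(4.5)<0.002$. Its tangent at $4.5$ therefore shows that $\Psi>0.535$ there.
\end{proof}

\subsection{The inequality}

\begin{theorem}[Slicing inequality]\label{thm:slice}
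Every convex body in $\mathbb R^3$ satisfies $R^2\le1.05\,M$.
\end{theorem}

\begin{proof}
By continuity we may assume that $K$ is smooth. Place its centroid at $0$. By Brunn's concavity theorem, Lemma~\ref{lem:1d} applies to every $A(u,\cdot)$. Put $Z=\av{\re\ro^2}$, so that $R^3=\av{\re^3}+3Z$. Averaging over $u$, and using Lemma~\ref{lem:id} and Young's inequality, gives
\[
 (1-\kappa)R^3-Z\le M\av\re\le\tfrac23M^{3/2}+\tfrac13\av{\re^3}=\tfrac23M^{3/2}+\tfrac13R^3-Z .
\]
Hence $0.9295\,R^3\le M^{3/2}$, and $0.9295^{-2/3}<1.05$.
\end{proof}

For symmetric $K$ we have $p=0$, and the same lemmas give $R^3\le M\av\rho$. This passes to non-smooth bodies by continuity. Since $\av\rho<R$ unless $\rho$ is constant, we recover Gardner's result:
\begin{equation}\label{eq:gardner}
 M>R^2\qquad\text{for every centrally symmetric convex body other than a ball.}
\end{equation}

\section{The Frequency of Large Sections}

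\subsection{Flat and elongated grains}

\begin{lemma}\label{lem:flat}
Every grain satisfies $H_K(M/18)\ge cR^9/M^4$ with an absolute constant $c$. For each $T$, the grains with centroid $0$, $R=1$ and $M\le T$ form a compact set.
\end{lemma}

\begin{proof}
By John's theorem, after a translation $\mathcal E\subset K\subset3\mathcal E$ for an ellipsoid with semi-axes $a_1\ge a_2\ge a_3$. Thus $a_1a_2a_3\ge R^3/27$ and $M/9\le a_1a_2\le M$. In principal coordinates, consider the planes with
\[
 |u_1|\le\frac{a_3}{2a_1},\qquad|u_2|\le\frac{a_3}{2a_2},\qquad|t|\le\frac{a_3}2 .
\]
For these, $a_3\le h_{\mathcal E}(u)\le\sqrt{3/2}\,a_3$, so~\eqref{eq:ell} gives $A>a_1a_2/2\ge M/18$. Their measure is at least $ca_3^3/(a_1a_2)\ge cR^9/M^4$. If $R=1$ and $M\le T$, then $a_3\ge1/(27T)$ and $a_1\le27T^2$. Blaschke's selection theorem gives compactness.
\end{proof}

\subsection{Nearly spherical grains}

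The unit ball has $J(1-\epsilon)=\frac43\epsilon^{3/2}$. The next theorem places no restriction on the relative rates at which $K_n$ and $\epsilon_n$ converge, and assumes neither smoothness nor symmetry.

\begin{theorem}[Local extremality of the ball]\label{thm:local}
Let $K_n$ be grains with $R=1$ that converge to the unit ball, and let $0\le\epsilon_n\to0$. Let $\delta_n$ be the variance of the radial function of $K_n$ about a maximiser of the potential $z\mapsto\int_{K_n}|y-z|^{-1}\dd y$. Then
\[
 J_{K_n}(1-\epsilon_n)\ge\bigl(\tfrac43-o(1)\bigr)(\epsilon_n+\delta_n)^{3/2}.
\]
In particular, $M>R^2$ for every non-spherical grain sufficiently close to a ball.
\end{theorem}

\begin{proof}
We drop the index $n$ and pass to subsequences freely. We may assume $\delta>0$. The potentials converge uniformly to that of the ball, so their maximisers tend to $0$. Move the maximiser to the origin. The gradient of the potential there is $4\pi\av{\rho(v)v}$, which therefore vanishes. Thus $f=\rho-\av\rho$ has no harmonics of degree $0$ or $1$, and $\|f\|_2^2=\delta$. Since $\av{\rho^3}=1$ and $\|f\|_\infty\to0$,
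\[
 m:=\av{\rho^2}=1-\delta+o(\delta).
\]
The mean central section is thus smaller than for the ball. We must recover this loss by choosing the planes well.

\emph{Step 1: consequences of convexity.} Let $\phi=1/\rho-1/\av\rho$. The gauge of $K$ is convex, so $(1/\rho)''+1/\rho\ge0$ along every great circle, in the sense of distributions. Hence $\phi''\ge-2$. If $|\phi'|=\alpha$ at a point, then $\phi'$ keeps its sign and has modulus at least $\alpha/2$ on an adjacent arc of length $\alpha/4$. The mean of $|\phi|$ over that arc is at least $\alpha^2/32$. So $|\phi'|^2$ is at most $32$ times the Hardy--Littlewood maximal function of $\phi$, a pointwise interpolation inequality of the type in~\cite{MS}.

Square, apply the $L^2$ maximal theorem and average over great circles. Since $|\phi|\asymp|f|$ and $|\nabla\phi|\asymp|\nabla f|$, this gives $\|\nabla f\|_4^4\le C\delta$. With the Gagliardo--Nirenberg inequality $\|f\|_\infty\le C\|\nabla f\|_4^{2/3}\|f\|_2^{1/3}$, we obtain
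\begin{equation}\label{eq:apriori}
 \|f\|_\infty\le C\delta^{1/3},\qquad\sum_ll(l+1)\|f_l\|_2^2\le C\delta^{1/2}.
\end{equation}
Call $\|f_l\|_2^2$ the energy in degree $l$. By~\eqref{eq:apriori}, the degrees above $\delta^{-0.26}$ carry energy $o(\delta)$.

\emph{Step 2: smoothing over directions.} For $\delta^{0.26}\le\lambda\le1$, let $G_\lambda=e^{\lambda^2\Delta}$ be the heat operator on the sphere. It commutes with $\mathcal F_\tau$ and satisfies $\|G_\lambda\chi\|_{C^j}\le C\lambda^{-j}\|\chi\|_\infty$ for $j=1,2$. Put $\chi_r=\one_{\{\rho\ge r\}}-\one_{\{\sqrt m\ge r\}}$. This vanishes unless $r$ lies in an interval near $1$ of length $C\delta^{1/3}$. For $|t|\le1/2$, formula~\eqref{eq:polar} becomes
\[
 G_\lambda A(\cdot,t)=m-t^2+\int2r\,\mathcal F_{t/r}G_\lambda\chi_r\dd r .
\]
For $|\tau|\le2/3$ we have $|\partial_\tau^2\mathcal F_\tau G_\lambda\chi_r|\le C\lambda^{-2}$. Taylor's formula gives $G_\lambda A(\cdot,t)\ge m+z+2pt-kt^2$, where now
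\[
 z=\mathcal F_0G_\lambda(\rho^2-m),\qquad p=\mathcal TG_\lambda f,\qquad k=1+C\delta^{1/3}\lambda^{-2}.
\]
Here $\av z=0$, $\|z\|_\infty\le C\delta^{1/3}$ and $\|p\|_\infty\le C\delta^{1/3}/\lambda\to0$. In particular, the parabola exceeds $1-\epsilon$ only within $|t|\le1/2$. Since $G_\lambda$ is an averaging operator, Jensen's inequality and integration in $t$ yield
\begin{equation}\label{eq:star}
 J:=J_K(1-\epsilon)\ge\tfrac43k^{-1/2}\Bigl\langle\bigl(\epsilon-\delta+o(\delta)+z+p^2/k\bigr)_+^{3/2}\Bigr\rangle .
\end{equation}

\emph{Step 3: choice of scale.} If $\delta=o(\epsilon)$, take $\lambda=1$ and apply Jensen's inequality to~\eqref{eq:star}. Otherwise we may assume that $\epsilon=O(\delta)$ and that one of the following holds.

(i) \emph{The even degrees carry energy at least $c\delta$.} Take $\lambda=\delta^{0.26}$. Since $\|\rho^2-m-2f\|_2=o(\sqrt\delta)$, the even degrees up to $1/\lambda$ of $\rho^2-m$ carry energy at least $c\delta$. Hence $\|z\|_2^2\ge c\lambda\delta$, and
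\[
 \av{z_+}=\tfrac12\|z\|_1\ge\frac{\|z\|_2^2}{2\|z\|_\infty}\ge c\lambda\delta^{2/3}\gg\delta .
\]
As $k\le C\delta^{1/3}\lambda^{-2}$, we get $J\ge c\lambda^{5/2}\delta^{5/6}\gg\delta^{3/2}$, because $0.65+5/6<3/2$.

(ii) \emph{The odd degrees in $(\delta^{-1/7},\delta^{-0.26}]$ carry energy at least $c\delta$.} For some $L$ in this range, the odd degrees in $(L/2,L]$ then carry at least $c\delta/\log L$. Take $\lambda=1/L$. Then $\av{p^2}\ge cL\delta/\log L$. Also $\delta^{1/3}\le L^{-1.28}$, so $k\le CL^{0.72}$. Jensen's inequality gives
\[
 J\ge cL^{-0.36}\bigl(L^{0.28}\delta/\log L\bigr)^{3/2}\gg\delta^{3/2}.
\]

(iii) \emph{All but $o(\delta)$ of the energy lies in the odd degrees $3\le l\le\delta^{-1/7}$.} Take $\lambda=\delta^{0.15}$. Then $k\to1$, and the multiplier of $G_\lambda$ tends to $1$ uniformly on these degrees. Hence $\av{p^2}\ge(\frac94-o(1))\delta$. Jensen's inequality gives $J\ge(\frac43-o(1))(\epsilon+\frac54\delta)^{3/2}$.

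This proves the inequality. The last assertion follows by taking $\epsilon_n=0$.
\end{proof}

\subsection{Admissible classes}

Call a class of grains \emph{admissible} if it is invariant under similarities, closed in the space of grains, and all its members other than balls satisfy $M>R^2$.

\begin{corollary}\label{cor:adm}
There is an absolute constant $\varepsilon_0>0$ such that the $\varepsilon_0$-symmetric grains form an admissible class. In any admissible class, as $\epsilon\downarrow0$,
\[
 J_K(1-\epsilon)\ge\bigl(\tfrac43-o(1)\bigr)\epsilon^{3/2}\qquad\text{uniformly over $K$ with $R=1$ and $M\le36$.}
\]
\end{corollary}

\begin{proof}
If the first claim failed, there would be non-spherical $(1/n)$-symmetric grains with $R=1$ and $M\le1$. By Lemma~\ref{lem:flat}, a subsequence converges to a symmetric grain with $M\le R^2$. By~\eqref{eq:gardner} this is a ball, contradicting Theorem~\ref{thm:local}.

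For the second claim, take $\epsilon_n\to0$ and a convergent sequence of such grains. If the limit is a ball, apply Theorem~\ref{thm:local}. Otherwise the limit has $M>1$, and $J_{K_n}(1-\epsilon_n)$ stays away from zero by~\eqref{eq:lsc}.
\end{proof}

\section{The Extrapolation Criterion}

For $s>1$ put
\[
 I_s(K)=\Bigl\langle\int A(\cdot,t)^s\dd t\Bigr\rangle=\int_0^\infty sa^{s-1}H_K(a)\dd a,\qquad i_s=\int_{-1}^1(1-t^2)^s\dd t .
\]

\begin{theorem}[Shape-free extrapolation criterion]\label{thm:main}
Consider a regular population of convex grains whose profile areas have extreme value index $\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma\le0$, then $N(\Lambda x)=o(N^\circ(x))$ for every $\Lambda>1.05$. If the grains belong to an admissible class, in particular if they are $\varepsilon_0$-symmetric, then
\[
 \limsup N(x)/N^\circ(x)\le1 .
\]
\item[(b)] If $0<\gamma<1/4$ and $s=1/\gamma$, then
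\[
 \limsup\frac{N(x)}{N^\circ(x)}\le\Theta_\gamma:=\sup_K\frac{i_s\,R(K)^{2s+1}}{I_s(K)} .
\]
This constant is best possible, and $1<\Theta_\gamma<\infty$. Limits above $1$ occur for smooth symmetric grains arbitrarily close in shape to a ball.
\item[(c)] For each $\gamma\in[1/4,1)$ there are regular populations of oblate spheroids with index $\gamma$ for which $\lim N/N^\circ$ is arbitrarily large.
\end{enumerate}
\end{theorem}

\subsection{Removal of degenerate shapes}

Let $N_T(x)=\mu\{R^2>x,\ M\le TR^2\}$, and note that $N-N_T$ is non-increasing. By Lemma~\ref{lem:flat}, a grain with $R^2>x$ and $2^jx<M/18\le2^{j+1}x$ has $H_K(2^jx)\ge c\,16^{-j}\sqrt x$. Hence, for $T=18\cdot2^i$,
\begin{equation}\label{eq:dyadic}
 N(x)-N_T(x)\le Cx^{-1/2}\sum_{j\ge i}16^jS(2^jx).
\end{equation}
If $\gamma\le0$, then $S(2x)/S(x)\to0$ and $\beta(x)=o(x)$. Therefore
\begin{equation}\label{eq:deg0}
 x^{-1/2}S(x)=o(N^\circ(x)),\qquad N(x)-N_{36}(x)=o(N^\circ(x)).
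\end{equation}
If $\gamma=1/s>0$, evaluating the beta integral in $\ell$ gives
\begin{equation}\label{eq:Nfrechet}
 N^\circ(x)\sim\frac{s\,S(x)}{(s+\frac12)\,i_s\sqrt x}.
\end{equation}
For $s>4$ we have $S(2x)/S(x)\to2^{-s}<1/16$, so~\eqref{eq:dyadic} implies
\begin{equation}\label{eq:deg1}
 \omega(T):=\limsup(N-N_T)/N^\circ\longrightarrow0\qquad(T\to\infty).
\end{equation}

\subsection{Light and bounded tails}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:slice}, a grain with $R^2>\Lambda x$ has $x<1.05\,M/\Lambda$. If also $M\le36R^2$, then compactness and~\eqref{eq:lsc} give $H_K(x)\ge H_K(1.05\,M/\Lambda)\ge c_\Lambda R$. Thus $N_{36}(\Lambda x)\le Cx^{-1/2}S(x)$, and~\eqref{eq:deg0} proves the first claim.

\emph{An integrated bound.} Now let the class be admissible, and fix $L>0$. A grain with $R^2>x$ and $M\le36R^2$ contains a similar copy whose squared radius is $\min(R^2,x+L\beta)$, where $\beta=\beta(x)$. Since $\beta=o(x)$, Corollary~\ref{cor:adm} applies to that copy after rescaling. Uniformly over these grains,
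\[
 J_K(x)\ge\bigl(\tfrac43-o(1)\bigr)\min(R^2-x,L\beta)^{3/2}
 =(2-o(1))\int_0^{L\beta}\one_{\{R^2>x+y\}}\sqrt y\dd y .
\]
Integrating against $\mu$ gives $\int_x^\infty S\ge(2-o(1))\int_0^{L\beta}N_{36}(x+y)\sqrt y\dd y$. Integration of the derivative of $\sqrt y\,(1+\gamma y)g(y)$ shows that $\int_0^\infty g\,y^{-1/2}\dd y=2(1-\gamma)\int_0^\infty g\sqrt y\dd y$. Hence
\[
 \int_x^\infty S\sim2\beta^{3/2}N^\circ(x)\int_0^\infty g(y)\sqrt y\dd y .
\]
Together with~\eqref{eq:deg0}, this yields
\begin{equation}\label{eq:integrated}
 \limsup\int_0^L\frac{N(x+\beta(x)y)}{N^\circ(x)}\sqrt y\dd y\le\int_0^\infty g(y)\sqrt y\dd y .
\end{equation}

\emph{The pointwise bound.} Suppose that $N(x_k)/N^\circ(x_k)\to\nu\in(0,\infty]$ along a sequence $x_k\uparrow x^*$. Since $R^2\le M\le x^*$ almost everywhere, $N$ also has endpoint $x^*$. Put $n_k(y)=N(x_k+\beta(x_k)y)/N^\circ(x_k)$. Applying~\eqref{eq:integrated} at $x_k+z\beta(x_k)$ gives, for all $L$ and all $z$ with $1+\gamma z>0$,
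\begin{equation}\label{eq:shifted}
 \limsup_k\int_0^Ln_k(z+y)\sqrt y\dd y\le(1+\gamma z)^{3/2}g(z)\int_0^\infty g(y)\sqrt y\dd y .
\end{equation}
As $n_k$ is non-increasing, $n_k(-1)$ is bounded. In particular $\nu<\infty$.

Pass to a subsequence on which $\beta(x_k)/\beta'(x_k)\to\theta\in[0,\infty]$, and use the domain of attraction condition for $N$. If $\theta=\infty$, then $n_k(-1)/n_k(0)\to\infty$, which is impossible. If $\theta=0$, then $n_k(y)\to\nu$ for every $y$, contradicting~\eqref{eq:shifted} for large $L$. So $0<\theta<\infty$, and the asymptotics of the two scale functions force $\gamma=\theta\gamma'$. Consequently
\[
 n_k(y)\to\nu\,g_\theta(y),\qquad g_\theta(y)=(1+\gamma y)_+^{-\theta/\gamma}.
\]
We have $g_\theta(z+(1+\gamma z)y)=g_\theta(z)g_\theta(y)$. Fatou's lemma in~\eqref{eq:shifted}, followed by $L\to\infty$, therefore gives
\[
 \nu\,g_\theta(z)\int_0^\infty g_\theta(y)\sqrt y\dd y\le g(z)\int_0^\infty g(y)\sqrt y\dd y\qquad(1+\gamma z>0).
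\]
The ratio $g_\theta/g$ is unbounded on this range unless $\theta=1+\gamma/2$. Hence $g_\theta=g$ and $\nu\le1$.
\end{proof}

\subsection{Moderately heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:flat} and Theorem~\ref{thm:slice} give $I_s(K)\ge cR^9M^{s-4}\ge cR^{2s+1}$, so $\Theta_\gamma<\infty$. They also give $H_K(x/36)\ge cT^{-4}\sqrt x$ for the grains counted by $N_T(x)$. With~\eqref{eq:deg1}, this shows that $r=N/N^\circ$ is bounded for large $x$.

\emph{The upper bound.} Suppose that $r(x_k)\to\nu=\limsup r>0$. Then $N$ has infinite endpoint, so $r(2x)/r(x)$ has a limit. If that limit were not $1$, then $r(2x_k)$ or $r(x_k/2)$ would tend to a value above $\nu$. Thus $N$ varies regularly with index $-s-\frac12$.

Fix $L$ and a large $T$. If $x<R^2\le Lx$ and $M\le TR^2$, then $\int_0^\infty H_K=\frac43R^3$ implies
\[
 \int_{x/T}^{TLx}sa^{s-1}H_K(a)\dd a\ge\Bigl(\frac{i_s}{\Theta_\gamma}-\frac{4s}3T^{1-s}\Bigr)R^{2s+1}.
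\]
Integrate over these grains. By parts, the integral of $R^{2s+1}$ is at least
\[
 (s+\tfrac12)\int_x^{Lx}y^{s-1/2}N_T(y)\dd y-(Lx)^{s+1/2}N(Lx).
\]
Divide by $x^{s+1/2}N^\circ(x)$ and let $x=x_k\to\infty$. Regular variation, \eqref{eq:Nfrechet} and~\eqref{eq:deg1} give
\[
 (s+\tfrac12)\,i_s\log(T^2L)\ge\Bigl(\frac{i_s}{\Theta_\gamma}-\frac{4s}3T^{1-s}\Bigr)\Bigl((s+\tfrac12)(\nu-\omega(T))\log L-\nu\Bigr).
\]
Divide by $\log L$, let $L\to\infty$, and then let $T\to\infty$. This proves $\nu\le\Theta_\gamma$.

\emph{Sharpness.} Take uniformly rotated copies of one grain $K$ with $R(K)=1$, scaled so that $N(x)=x^{-s-1/2}$ for $x\ge1$. For $x\ge M(K)$,
\[
 S(x)=(s+\tfrac12)\int_1^\infty y^{-s-1}H_K(x/y)\dd y=\frac{s+\frac12}s\,I_s(K)\,x^{-s}.
\]
For any $s>1$ this population is regular with index $1/s$, and
\begin{equation}\label{eq:similar}
 N/N^\circ\to i_s/I_s(K).
\end{equation}

\emph{A limit above $1$.} Let $\rho=1+\eta Y$, where $Y$ is a real harmonic of even degree $l\ge2$ with $\av{Y^2}=1$. For small $\eta$ this defines a smooth symmetric convex body $K$. Inclusion between balls gives $A=(1-t^2)_+ +O(\eta)$ uniformly. For fixed $|t|<1$, the Funk--Hecke formula gives $A=1-t^2+2\eta P_l(t)Y+O(\eta^2)$.

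By~\eqref{eq:polar}, $\av{A(\cdot,t)}=\av{(\rho^2-t^2)_+}$. This equals $(1+\eta^2-t^2)_+$ except on a set of length $O(\eta)$, where both are $O(\eta)$. Expanding $A^s$ to second order about $\av{A(\cdot,t)}$ and using dominated convergence, we find
\[
 I_s(K)=i_s(1+\eta^2)^{s+1/2}+2s(s-1)\eta^2\int_{-1}^1(1-t^2)^{s-2}P_l(t)^2\dd t+o(\eta^2).
\]
Also $R^{2s+1}=1+(2s+1)\eta^2+o(\eta^2)$ and $\int_{-1}^1P_l^2=2/(2l+1)$. Hence
\[
 \frac{I_s(K)}{i_sR^{2s+1}}\le1-\Bigl(s+\frac12-\frac{4s(s-1)}{(2l+1)\,i_s}\Bigr)\eta^2+o(\eta^2).
\]
This is below $1$ if $l$ is chosen large and then $\eta$ small. Now apply~\eqref{eq:similar}.
\end{proof}

\subsection{Heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
First let $s=1/\gamma\in(1,4)$. By~\eqref{eq:ell}, an ellipsoid with $R=1$ has $I_s=i_s\av{h^{1-s}}$. It also has $\av{h^{-3}}=1$, since its polar body has the same volume. For the spheroids with semi-axes $(a,a,a^{-2})$, we have $h\to\infty$ almost everywhere as $a\to\infty$. The functions $h^{1-s}$ are bounded in $L^{3/(s-1)}$ and hence uniformly integrable. So $I_s\to0$, and~\eqref{eq:similar} proves the claim.

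At $s=4$ all ellipsoids of fixed shape give the ratio $1$, so we let the shape depend on the size. Fix $k\ge3$ and let $N(y)=y^{-9/2}$ for $y\ge2$, with no smaller grains. Let a grain with $R^2=y$ be a uniformly rotated oblate spheroid with $M=y^k$, so that its polar semi-axis is $a=R^3/M$. At angle $\vartheta$ from its axis, $h^2=a^2+(M-a^2)\sin^2\vartheta$, and
\[
 H_K(x)=\int_0^{\pi/2}2h\,(1-xh/R^3)_+^{1/2}\sin\vartheta\dd\vartheta .
\]
Only grains with $M>x$ contribute. On the support of the integrand, $\sin\vartheta\le h/\sqrt M\le1/x$. Hence $\sin\vartheta\dd\vartheta=(1+o(1))\,h\dd h/M$ as $x\to\infty$, uniformly over the contributing grains. The substitution $\zeta=xh/R^3$ gives
\[
 H_K(x)=(1+o(1))\frac{2R^9}{Mx^3}\int_{x/M}^1\zeta^2\sqrt{1-\zeta}\dd\zeta .
\]
Integrating against $\frac92y^{-11/2}\dd y$, with $x/y^k$ as the new variable, yields
\[
 S(x)\sim\frac9{kx^4}\int_0^1\zeta^3\sqrt{1-\zeta}\dd\zeta=\frac{32}{35k}\,x^{-4}.
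\]
The population is regular with $\gamma=1/4$. Since $i_4=256/315$, formula~\eqref{eq:Nfrechet} gives $N/N^\circ\to k$.
\end{proof}

\section{Design Levels for a Component}

Consider any stationary process of convex grains with a regular population. Let $R_W$ be the largest value of $R$ among the grains whose centroids lie in a given region of volume $W$. Fix $\alpha>0$, and let $x_W\uparrow x^*$ satisfy $WS(x_W)/\ell(x_W)\to\alpha$ as $W\to\infty$. Let $\hat x_W$ be an estimate of this level, which depends only on the profile tail.

\begin{corollary}\label{cor:design}
\begin{enumerate}
\item[(i)] If $\gamma\le0$ and $\hat x_W/x_W\to1$ in probability, then $\Pr\bigl(R_W>1.025\sqrt{\hat x_W}\bigr)\to0$.
\item[(ii)] Suppose that $(\hat x_W-x_W)/\beta(x_W)\to0$ in probability. Then $\limsup\Pr\bigl(R_W>\sqrt{\hat x_W}\bigr)$ is at most $\alpha$ if $\gamma\le0$ and the grains belong to an admissible class, and at most $\Theta_\gamma\alpha$ if $0<\gamma<1/4$.
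\end{enumerate}
\end{corollary}

\begin{proof}
Markov's inequality gives $\Pr(R_W^2>x)\le WN(x)$, whatever the dependence between grains. For (i), choose $1.05<\Lambda<1.025^2$. The probability is at most $WN(\Lambda x_W)+o(1)$, which tends to zero by Theorem~\ref{thm:main}(a). For (ii), it is at most $WN(x_W-\epsilon\beta(x_W))+o(1)$ for every small $\epsilon>0$, while $WN^\circ(x_W-\epsilon\beta(x_W))\to\alpha\,g(-\epsilon)$. Apply Theorem~\ref{thm:main} and let $\epsilon\downarrow0$.
\end{proof}

\end{document}
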